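\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\SO}{\mathsf{SO}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Quadratic Sample Penalty for Few-Pass, Low-Memory\\ Multi-Reference Alignment near the Alignment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-reference alignment (MRA) asks for a signal given noisy, randomly rotated copies of it. Fast substitutes for maximum likelihood, such as frequency marching, read the data a few times and keep little more than the current estimate in memory. We determine what this costs, up to an arbitrarily small loss in the exponent, near the noise level at which individual observations become alignable. Consider a Gaussian random volume with $D$ coefficients under the action of $\SO(3)$, with radial dimension proportional to the bandlimit. For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds for large $D$, when the total signal-to-noise ratio of an observation lies between $C\log D$ and $D^c$. Joint maximum likelihood over the volume and the rotations succeeds with $D$ observations and $O(D^2\log D)$ bits. Every algorithm with at most $D^{2-\eta}$ bits and $c\log D$ passes needs more than $D^{2-\eta}$ observations merely to correlate with the volume. A one-pass, polynomial-time frequency marching algorithm with $O(D\log D)$ bits succeeds with $D^2$ observations. The lower bound is unconditional and places no limit on running time. It also holds for $\SO(2)$ and for cyclic shifts.
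\end{abstract}

\section{Introduction}

In multi-reference alignment (MRA), one observes $n$ copies of a signal $x\in\R^D$, each transformed by an unknown group element and corrupted by Gaussian noise of variance $\sigma^2$. Over $\SO(3)$, this is the basic model of subtomogram averaging in cryo-electron tomography, and a projection-free model of single-particle cryo-electron microscopy (cryo-EM)~\cite{bandeira}.

In fixed dimension, the sample complexity of the standard MRA models grows like $\sigma^6$ for generic signals, and is governed by the third moment~\cite{perry,bandeira}. In high dimension there is a second regime. Once the total signal-to-noise ratio (SNR) $\|x\|^2/\sigma^2$ exceeds a multiple of $\log D$, an observation can be aligned to the true signal, although every coordinate is still dominated by noise. We call this level the \emph{alignment threshold}. Romanov, Bendory and Ordentlich~\cite{romanov} and Dou, Fan and Zhou~\cite{dou} showed, for cyclic shifts and for $\SO(2)$, that the statistical difficulty drops abruptly there. Above the threshold, likelihood methods do essentially as well as if the rotations were known. The estimators in these results work with the stored dataset.

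Computational constraints favor other estimators. Expectation-maximization (EM) keeps little in memory but passes over the data repeatedly. Bispectrum inversion~\cite{bendory,liu} needs one pass but accumulates a large tensor. Kreymer, Balanov and Bendory~\cite{kreymer} recently proposed a middle course. They expanded the likelihood at low SNR and obtained closed-form frequency marching updates, which use the third moment without storing it. They proved consistency in fixed dimension when $\sigma\to\infty$ and $n/\sigma^6\to\infty$. Their work raises a natural question: can an estimator that uses little memory and few passes be as accurate as maximum likelihood, or is third-moment accuracy the most that it can offer?

We answer this question near the alignment threshold. Let $x$ be a Gaussian random volume whose radial dimension is proportional to its bandlimit. Fix $\eta\in(0,1)$, and suppose that $C\log D\le D/\sigma^2\le D^c$, where $C$ is a large constant and $c=c(\eta)$ is a small one. Maximizing the likelihood jointly over the signal and the rotations recovers $x$ from $D$ observations, which occupy about $D^2$ bits. We prove that with $D^{2-\eta}$ bits and $c\log D$ passes, \emph{no} algorithm finds an estimate correlated with $x$ from $D^{2-\eta}$ observations. We also prove that a one-pass variant of likelihood-based frequency marching, which stores $O(D)$ numbers, succeeds with $D^2$ observations. Thus marching has the optimal exponent in this class, and increasing the memory from $D\log D$ to $D^{2-\eta}$ does not improve it. The lower bound covers online EM, stochastic gradient methods run for at most $c\log D$ epochs, EM run for at most $c\log D$ iterations, and moment methods that fit in the allowed memory. These may be combined and initialized in any way.

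Our computational model is that of Dudeja and Hsu~\cite{dudeja}. They proved memory, pass and sample trade-offs for tensor PCA and, when the signal in each sample is sufficiently weak, for non-Gaussian component analysis and Gaussian mixtures. Quadratic memory bounds originate in parity learning~\cite{raz,garg}, where they are now known for multiple passes~\cite{lyu,parity}. The closest result that we know is~\cite{tradeoffs}, which gives single-pass bounds with up to nearly quadratic memory for high-dimensional problems such as Gaussian mixtures. The bound proved here concerns MRA, allows a growing number of passes, and has the sharp exponent in both memory and sample size. On the algorithmic side, Liu and Moitra~\cite{liu} gave a quasi-polynomial guarantee for marching over $\SO(3)$ in a more general smoothed model. Our upper bound uses many radial shells, as in~\cite{kreymer}, and serves to show that the lower bound is tight.

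Section~\ref{sec:lower} states the lower bound for general compact groups. Section~\ref{sec:so3} gives the matching algorithm over $\SO(3)$. Section~\ref{sec:discussion} lists what remains open, including polynomially many passes and a tight bound for cryo-EM. All proofs are in the appendices.

\section{A lower bound for memory-bounded MRA}
\label{sec:lower}

\subsection{Statistical model}

Let $G$ be a compact group of orthogonal $D\times D$ matrices with no nonzero fixed vector. We assume that $G$ contains a $D^{-10}$-net $\cN$, in operator norm, with $|\cN|\le D^{100}$. The signal is $x\sim N(0,I_D)$, and the observations are
\begin{equation}
\label{eq:model}
y_j=\omega_jx+\sigma\varepsilon_j,\qquad j=1,\ldots,n,
\end{equation}
with independent $\omega_j\sim\mathrm{Haar}(G)$ and $\varepsilon_j\sim N(0,I_D)$. The group enters through its effective size
\begin{equation}
N=\min\Big\{D,\ D^2\Big/\int_G(\tr\omega)^2\,d\omega\Big\}.
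\end{equation}
For $\SO(2)$ acting on mean-zero bandlimited signals, and for cyclic shifts acting on mean-zero vectors, orthogonality of characters gives $N=D$.

\subsection{Memory-bounded estimators}

An estimator with $S$ bits and $T$ passes keeps a state in $\{0,1\}^S$ and reads $y_1,\ldots,y_n$ in order, $T$ times. On reading $y_j$ in pass $t$, it replaces the state by an arbitrary measurable function of $t$, $j$, $y_j$ and the old state. Its output $\widehat x$ is an arbitrary function of the final state. All these functions may depend on a random seed, which is not charged to the memory.

With enough memory to store the data, $D$ observations suffice above the alignment threshold. This is a standard least-squares bound, proved in Appendix~\ref{app:mle}.

\begin{prop}[Joint maximum likelihood]
\label{prop:mle}
For every $\epsilon>0$ there is $C$ with the following property. If $D/\sigma^2\ge C\log D$ and $n=D$, then a one-pass estimator with $O(D^2\log D)$ bits satisfies $\min_{\omega\in G}\|\widehat x-\omega x\|\le\epsilon\|x\|$ with probability $1-o(1)$ as $D\to\infty$.
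\end{prop}

Our main result shows that polynomially less memory multiplies the sample size by almost $N$.

\begin{thm}[Lower bound]
\label{thm:lower}
For every $\eta\in(0,1)$ there are $c>0$ and $D_0$ such that the following holds in model~\eqref{eq:model} for $D\ge D_0$. Suppose that
\[
D/\sigma^2\le D^c,\qquad S\le D^{2-\eta},\qquad T\le c\log D,\qquad n\le ND^{1-\eta}.
\]
Then every estimator with $S$ bits and $T$ passes satisfies
\[
\max_{\omega\in G}\ip{\widehat x}{\omega x}\le D^{-c}\|\widehat x\|\,\|x\|
\]
with probability at least $1-D^{-c}$.
\end{thm}

The theorem remains true if a fixed operator, such as a missing-wedge mask, is applied to each noisy observation, because the estimator could apply that operator itself.

\subsection{Expansion of the likelihood ratio}
\label{sec:expansion}

\subsubsection{Preliminary reductions}

We use the parameters
\[
\gamma=\frac{\eta}{40},\quad k=\Big\lceil\frac{8}{\gamma^2}\Big\rceil,\quad q=\Big\lceil\frac2\gamma\Big\rceil+1,\quad \kappa=\Big\lceil\frac8\gamma\Big\rceil,\quad c=\frac{\gamma}{2k},\quad r_-=\lceil D^{1-11\gamma}\rceil,\quad r_+=D^{1-10\gamma}.
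\]
Note that $c\le\gamma/8$ and $c\log\kappa\le\gamma/2$. Throughout the lower bound, $D$ is large, and implicit constants depend only on $\eta$.

Divide the observations by $\sigma$ and put $s=\sigma^{-2}\le D^{c-1}$. Replace each $\omega_j$ by its nearest point in $\cN$, and call the resulting law $\nu$. By Pinsker's inequality, this changes the joint law of the signal and the data by at most $D^{-8}$ in total variation. We now have $y_j=\sqrt s\,\omega_jx+\varepsilon_j$ with $\omega_j\sim\nu$, and
\begin{equation}
\label{eq:incoherent}
\|\E_{\omega\sim\nu}\,\omega\|_\op\le D^{-10},\qquad \E_{\omega'\sim\nu}\big(\tr\omega^\top\omega'\big)^2\le\frac{2D^2}{N}\quad\text{for all }\omega\in\cN .
\end{equation}
Let $\E_0$ denote expectation over pure noise, that is, independent $y_j\sim N(0,I)$. The likelihood ratio of one observation at amplitude $z$ is
\[
\Lambda_z(x,y)=\E_{\omega\sim\nu}\exp\big(z\sqrt s\ip{\omega x}{y}-z^2s\|x\|^2/2\big).
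\]
Write $\Lambda=\Lambda_1$, $\Psi=\Lambda-1$ and $\Psi_I=\prod_{j\in I}\Psi(x,y_j)$. The likelihood ratio of the dataset is $\sum_{I\subseteq[n]}\Psi_I$. We call $|I|$ the \emph{level} of $\Psi_I$.

We restrict the signal to the set
\[
\cU=\Big\{x:\ \|x\|^2\le2D,\quad \E_{\omega,\omega'\sim\nu}\,e^{\ip{\omega x}{\omega'x}/(2D)}-1\le D^\gamma/N\Big\}.
\]
It has probability $1-O(D^{-\gamma})$. Indeed, $e^u\le1+u+u^2$ for $|u|\le1$, and $\E\ip{x}{Ax}^2\le(\tr A)^2+2D$ for orthogonal $A$, so the claim follows from~\eqref{eq:incoherent} and Markov's inequality.

Let $\pi$ be a prior and let $M$ be a function of the data with finitely many values. For a function $P$ of the signal and the data, define
\[
\|P\|_{\pi,M}=\int_\cU\E_0\big|\E_0[P\mid M]\big|\,d\pi(x)=\sup_\varphi\ \E_0\int\varphi_M(x)\,P\,d\pi(x).
\]
The supremum is over families of functions $\varphi_v:\R^D\to[-1,1]$ supported in $\cU$. This seminorm measures how much of $P$ is visible in the pair $(x,M)$. We call $\pi=N(\mu,\tau I)$ \emph{admissible} if $1/2\le\tau\le1$ and $\|\mu\|^2\le4D^cr_+$.

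\subsubsection{The low-SNR part and the remainder}

Let $\cZ=\{1,D^{-c},2D^{-c},\ldots,kD^{-c}\}$. Lagrange extrapolation from the $k$ small nodes to $z=1$ gives weights $\beta_z$ with
\begin{equation}
\label{eq:weights}
\beta_1=1,\qquad\sum_{z\in\cZ}\beta_zz^i=0\quad(0\le i<k),\qquad\sum_{z\in\cZ}|\beta_z|\le1+kD^{ck}\le D^\gamma .
\end{equation}
We split $\Psi=\Psi^{\rm lo}+\Psi^{\rm hi}$, where
\[
\Psi^{\rm lo}=-\sum_{z\ne1}\beta_z(\Lambda_z-1),\qquad\Psi^{\rm hi}=\sum_{z\in\cZ}\beta_z\Lambda_z .
\]
The first part involves only low-SNR likelihoods. The second part is what makes alignment possible, and it is not small. The next lemma says that a short message nevertheless retains only a fraction of about $1/N$ of it per observation, as if the rotations had been guessed. Its proof is in Appendix~\ref{app:product}.

\begin{lemma}[Product bound]
\label{lem:product}
Let $\gamma r_-\le h\le r_+$, let $\pi$ be admissible, and let $M$ be any function of $y_1,\ldots,y_h$ with at most $D^{2-21\gamma}$ bits. Then
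\[
\Big\|\prod_{j=1}^h\Psi^{\rm hi}(x,y_j)\Big\|_{\pi,M}\le\Big(\frac{D^{16\gamma}}{N}\Big)^h .
\]
\end{lemma}

Combining this with a moment bound for $\Psi^{\rm lo}$ controls an entire level (Appendix~\ref{app:level}).

\begin{lemma}[Intermediate levels are negligible]
\label{lem:level}
Let $n\le ND^{1-\eta}$ and $r_-\le r\le r_+$, and let $P=\sum_{|I|=r}\alpha_I\Psi_I$ with constants $|\alpha_I|\le1$. If $\pi$ is admissible and $M$ is any function of $y_1,\ldots,y_n$ with at most $D^{2-21\gamma}$ bits, then $\|P\|_{\pi,M}\le D^{-\gamma r}$.
\end{lemma}

Theorem~\ref{thm:lower} is deduced in Appendix~\ref{app:lower}. Levels below $r_-$ involve too few observations to locate $x$. Levels above $r_+$ need not be small for a general $M$, since $M$ could be the estimate of Proposition~\ref{prop:mle}. This is where the order of reading matters. A term of high level passes through level $r$ at some position of the stream, and there it must be carried by the memory. Lemma~\ref{lem:level} shows that it is lost at that position. This decomposition is modeled on the one used by Forbes and Kelley~\cite{forbes} for branching programs.

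\section{Matching bounds for MRA over $\SO(3)$}
\label{sec:so3}

\subsection{Statistical model}

We use the model of~\cite{kreymer} in a real basis, and omit the degree-zero band, which rotations do not affect. Let $d_\ell=2\ell+1$, and let $W_\ell(\omega)$ be the real Wigner matrix of degree $\ell$. The volume is $F=(F_\ell)_{\ell=1}^L$, where $F_\ell\in\R^{d_\ell\times R}$ has independent standard Gaussian entries and $2L+1\le R\le10L$. We observe
\begin{equation}
\label{eq:so3}
Y_{j,\ell}=W_\ell(\omega_j)F_\ell+\sigma\mathcal{E}_{j,\ell},
\end{equation}
with Haar rotations and standard Gaussian noise. This is~\eqref{eq:model} with $D=RL(L+2)$. The character has squared norm $LR^2$, so $N=L(L+2)^2\ge D/10$. Let $\operatorname{dist}(\omega,\omega')$ be the angle of $\omega^{-1}\omega'$. Then $\|W_\ell(\omega)-W_\ell(\omega')\|_\op\le\ell\operatorname{dist}(\omega,\omega')$, so the net assumption holds.

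\subsection{One-pass frequency marching}

The algorithm has two absolute constants: a small $c_1$, which sets $L_0=\lfloor c_1L\rfloor$, and a large integer $b$. Every average is taken over a fresh batch of observations.

\subsubsection{Preliminary estimates}

For $1\le\ell\le L_0$, let $V_\ell\in\R^{R\times d_\ell}$ hold the top $d_\ell$ eigenvectors of the average of $Y_{j,\ell}^\top Y_{j,\ell}$. Later observations are reduced to
\[
Z_{j,\ell}=R^{-1/2}Y_{j,\ell}V_\ell=W_\ell(\omega_j)Q_\ell+\lambda^{-1/2}\mathcal{E}'_{j,\ell},\qquad Q_\ell=R^{-1/2}F_\ell V_\ell,\quad\lambda=R/\sigma^2,
\]
where $\mathcal{E}'_{j,\ell}$ is standard Gaussian. We put $Z_{j,0}=Q_0=1$.

An observation with noise variance $v$ can be split into $m$ copies with independent noises of variance $mv$. To do so, add $\sqrt{mv}\,(\zeta_i-\bar\zeta)$ to the $i$-th copy, where $\zeta_1,\ldots,\zeta_m$ are independent standard Gaussian arrays with average $\bar\zeta$.

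\subsubsection{The algorithm}

A template of bandlimit $K$ is a family $U=(U_\ell)_{\ell=0}^K$ of $d_\ell\times d_\ell$ matrices, with norm $\|U\|^2=\sum_\ell d_\ell\|U_\ell\|_\F^2$. It assigns to a reduced observation $Z$ the score
\[
u_Z(\omega)=\sum_{\ell\le K}d_\ell\ip{Z_\ell}{W_\ell(\omega)U_\ell}.
\]
One update splits each observation of a batch $\mathcal{B}$ into three copies and returns
\begin{equation}
\label{eq:update}
U'_\ell=\frac1{|\mathcal{B}|}\sum_{j\in\mathcal{B}}\int_{\SO(3)}u_{Z_j^{(1)}}(\omega)\,u_{Z_j^{(2)}}(\omega)\,W_\ell(\omega)^\top Z^{(3)}_{j,\ell}\,d\omega,\qquad0\le\ell\le2K .
\end{equation}
Up to the splitting and the weights $d_\ell$, this is the cubic statistic that leads the likelihood expansion in~\cite{kreymer}. Algorithm~\ref{alg:march} applies it $b$ times per octave, which keeps errors from accumulating. We write $m_K=\sum_{\ell=0}^Kd_\ell^2$.

\begin{algorithm}[tb]
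\caption{One-pass frequency marching over $\SO(3)$}
\label{alg:march}
\begin{algorithmic}[1]
\STATE Compute $V_\ell$ for $1\le\ell\le L_0$ from a first batch.
\STATE Apply~\eqref{eq:update} to $U_0=0$, $U_1=I/3$. Keep degrees $0$ and $1$, multiplied by $1/10$ and $3/10$ respectively. Set $K\leftarrow1$.
\WHILE{$2^bK\le L_0$}
\STATE Apply~\eqref{eq:update} $b$ times in succession.
\STATE Set $K\leftarrow2K$, discard the degrees above $K$, and rescale so that $\|U\|^2=1/m_K$.
\ENDWHILE
\STATE Split each $Y_j$ of a last batch into two copies. Let $\widehat\omega_j$ maximize the score of the reduced first copy over an $L^{-2}$-net of $\SO(3)$.
\RETURN the averages $\widehat F_\ell$ of $W_\ell(\widehat\omega_j)^\top Y^{(2)}_{j,\ell}$, for $1\le\ell\le L$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Upper bound]
\label{thm:upper}
For every $\epsilon\in(0,1)$ there is $C$ such that the following holds in model~\eqref{eq:so3} for large $L$. If $D/\sigma^2\ge C\log D$, then Algorithm~\ref{alg:march}, with suitable batch sizes, uses at most
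\[
C\big[(\sigma^6/D+\sigma^2+1)\log^2D+\sigma^4\big]\le D^2
\]
observations, and satisfies $\min_{g\in\SO(3)}\|\widehat F-gF\|\le\epsilon\|F\|$ with probability at least $0.9$. It makes one pass, keeps $O(D\log D)$ bits between observations, and runs in polynomial time.
\end{thm}

The proof is in Appendix~\ref{app:upper}. The update squares the correlation function between the template and the signal. Repeated squaring concentrates this function at its maximum, so earlier errors survive only as a change of the global rotation.

\subsection{Comparison}

Proposition~\ref{prop:mle}, Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} applied with $\eta/2$ give the following.

\begin{thm}[Memory and sample size over $\SO(3)$]
\label{thm:main}
Fix $\eta,\epsilon\in(0,1)$. There are $c,C>0$ such that the following holds in model~\eqref{eq:so3}, for large $L$ and $C\log D\le D/\sigma^2\le D^c$. Recovery of $F$ up to rotation, with relative error $\epsilon$ and probability $0.9$, is
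\begin{enumerate}
\item possible with $D$ observations, one pass and $O(D^2\log D)$ bits;
\item possible with $D^2$ observations, one pass, $O(D\log D)$ bits and polynomial time;
\item impossible with $D^{2-\eta}$ observations, $c\log D$ passes and $D^{2-\eta}$ bits.
\end{enumerate}
\end{thm}

The sample size in the first item is nearly optimal, because order $\sigma^2\ge D^{1-c}$ observations are needed even with known rotations. The critical memory $D^2$ is the size of that dataset. It is also the order of the number $R^3L^3$ of entries of the full bispectrum.

\section{Discussion and outlook}
\label{sec:discussion}

\subsection{More passes and higher SNR}

Our induction multiplies the level by a constant for each pass, which limits it to $c\log D$ passes. It therefore does not cover EM run for polynomially many iterations. It covers the algorithm of~\cite{kreymer} when each band uses a fresh batch, but not when the same data are read once per band. The constant $c$ is small and has not been optimized. We do not know the optimal trade-off when $D/\sigma^2$ is a larger power of $D$. Theorem~\ref{thm:upper} suggests that the rate $\sigma^6/D$ persists for some way into that range.

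\subsection{Cryo-EM}

In cryo-EM each image sees only a slice of the volume, and the alignment threshold occurs at a lower noise level than Theorem~\ref{thm:lower} allows. The reduction to intermediate levels does not depend on the form of the likelihood ratio. The missing ingredient for a lower bound is an analogue of Lemma~\ref{lem:level} for projection images. Our proof of that lemma uses the orthogonality of the observation operators.

\appendix

\section{Proof of Proposition~\ref{prop:mle}}
\label{app:mle}

\begin{proof}
Store every coordinate to precision $D^{-2}$. With high probability all coordinates are at most $D$ in absolute value, so $O(\log D)$ bits each suffice. Minimize $\sum_j\|y_j-\widehat\omega_j\widehat x\|^2$ over $\widehat\omega_j\in\cN$ and over $\widehat x$ in a $D^{-1}$-net of the ball of radius $2\sqrt D$. There are at most $D^{102D}$ candidate vectors $(\widehat\omega_j\widehat x)_j$.

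Let $\widehat m$ be the minimizer, and let $m^*$ be the candidate nearest to $(\omega_jx)_j$. With high probability the stored data equal $m^*+\sigma\varepsilon+e$ with $\|e\|\le2$. Optimality gives $\|\widehat m-m^*\|^2\le2\ip{\sigma\varepsilon+e}{\widehat m-m^*}$. A union bound over the candidates yields
\[
\sum_{j=1}^D\|\widehat\omega_j\widehat x-\omega_jx\|^2=O(\sigma^2D\log D+1)
\]
with high probability. Some term is therefore $O(\sigma^2\log D+1)$, which is at most $\epsilon^2\|x\|^2$ when $C$ is large.
\end{proof}

\section{Proof of Lemma~\ref{lem:product}}
\label{app:product}

We use the following standard facts~\cite{janson,ledoux}. If a set has Gaussian measure at least $1/2$, the points at distance at least $t$ from it have measure at most $e^{-t^2/2}$. A $B$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/(2B^2)}$. For complex $|\rho|<1$, let $\mathsf{O}_\rho$ multiply the Hermite component of degree $i$ by $\rho^i$. Its kernel with respect to the standard Gaussian measure on $\R^D$ is
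\begin{equation}
\label{eq:mehler}
(1-\rho^2)^{-D/2}\exp\Big(\frac{2\rho\ip{x}{\zeta}-\rho^2(\|x\|^2+\|\zeta\|^2)}{2(1-\rho^2)}\Big),
\end{equation}
and it is hypercontractive: $\|\mathsf{O}_\rho f\|_p\le\|f\|_2$ if $p\ge2$ and $|\rho|^2(p-1)\le1$.

\begin{proof}
Fix test functions $\varphi_v$, and write $Y=(y_1,\ldots,y_h)$. Put
\[
\delta=D^{-4\gamma},\qquad\theta=\frac{2}{\delta^3N}=\frac{2D^{12\gamma}}N,\qquad\mathbb{B}=\{e\in\R^D:\|e\|\le D^{1/2-\gamma}\}.
\]
A \emph{label} is a vector $\xi=(z,\omega)\in\cZ^h\times\cN^h$. There are $e^{O(h\log D)}$ labels, and we write $\beta(z)=\prod_j\beta_{z_j}$. For a label and a set $J\subseteq[h]$, let
\[
w_J=\sqrt s\sum_{j\in J}z_j\omega_j^\top y_j,\qquad a_J=s\sum_{j\in J}z_j^2,\qquad\cL_J=\int e^{\ip{x}{w_J}-a_J\|x\|^2/2}d\pi(x).
\]
Under $\E_0$ we have $w_J\sim N(0,a_JI)$ and $\E_0\cL_J=1$. Let $\pi_J$ be the Gaussian probability measure proportional to $e^{\ip{x}{w_J}-a_J\|x\|^2/2}d\pi$. Define the entire function of $t$
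\[
g(t;w)=\int\varphi_v(x)\,e^{t\ip xw-t^2a_J\|x\|^2/2}\,d\pi_{J^c}(x).
\]
Let $\Gamma_{v,\xi,J}(w)$ be the sum of its Taylor coefficients at $t=0$ of order at least $k|J|$.

The coefficient of $t^i$ in $g(t;w_J)$ is a homogeneous polynomial of degree $i$ in $(z_j)_{j\in J}$. If $i<k|J|$, each of its monomials has an exponent below $k$, and is annihilated by~\eqref{eq:weights}. Hence, for \emph{every} $J$,
\begin{equation}
\label{eq:Phi}
\Phi_{v,\omega}(Y):=\sum_z\beta(z)\int\varphi_v(x)\,e^{\ip{x}{w_{[h]}}-a_{[h]}\|x\|^2/2}d\pi=\sum_z\beta(z)\,\cL_{J^c}\,\Gamma_{v,\xi,J}(w_J).
\end{equation}
It suffices to bound $\E_0\E_{\omega\sim\nu^h}|\Phi_{M(Y),\omega}(Y)|$. Call $\omega$ \emph{bad} for $(v,Y)$ if, for every $J$ with $|J|\ge\gamma h$, some $z$ gives $|\Gamma_{v,(z,\omega),J}(w_J)|>D^{-h}$. Steps 1--4 show that bad $\omega$ are rare, simultaneously for all $v$.

\medskip\noindent\emph{Step 1: regular data.}
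Call $(y_j)_{j\in J}$ \emph{regular} if
\begin{equation}
\label{eq:regular}
\Big\|\sum_{j\in J}A_j^\top y_j\Big\|\le\Big(\sum_{j\in J}\|A_j\|_\F^2\Big)^{1/2}+2\sqrt{\delta hD}\qquad\text{for all }A_j\in\operatorname{conv}(\pm\cN).
\end{equation}
Subfamilies of a regular family are regular. We claim that regularity fails with probability at most $e^{-\delta D/4}$.

First let each $A_j$ be an average of $m=\lceil1/\delta\rceil$ elements of $\pm\cN$. The left side of~\eqref{eq:regular} is $\sqrt h$-Lipschitz in the data, and its mean is at most $(\sum\|A_j\|_\F^2)^{1/2}$. It exceeds this by $\sqrt{\delta hD}$ with probability at most $e^{-\delta D/2}$. There are $e^{O(mh\log D)}=e^{o(\delta D)}$ such choices, so we may take a union bound. A general $A_j$ is the mean of a random average $\widetilde A_j$ of this form with $\E\|\widetilde A_j\|_\F^2\le\|A_j\|_\F^2+\delta D$. Jensen's inequality now gives~\eqref{eq:regular}.

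\medskip\noindent\emph{Step 2: a single label.}
Fix $v$, $\xi$, a set $J$ with $|J|\ge\gamma h$, and regular data $y_{J^c}$. We claim that for $\zeta\sim N(0,I)$, with probability at least $1-\exp(-D^{1-2\gamma}/5)$,
\begin{equation}
\label{eq:local}
\sup_{e\in\mathbb{B}}\big|\Gamma_{v,\xi,J}\big(\sqrt{a_J}\,(\zeta+e)\big)\big|\le D^{-h}.
\end{equation}
Related bounds for Hermite coefficients in a random direction appear in~\cite{diakonikolas}.

By regularity, $\|w_{J^c}\|^2\le4D^ch$. Thus $\pi_{J^c}=N(\mu,\tau I)$ with $1/3\le\tau\le1$ and $\|\mu\|^2\le16D^cr_+$. Let $t$ be complex with $|t|=D^{\gamma/4}$, and set $u=t\sqrt{a_J}$ and $\alpha=u\sqrt\tau$. Then $|u|^2\le hD^{5\gamma/8-1}$. Since $h\le r_+\le hD^\gamma/\gamma$, each of
\begin{equation}
\label{eq:small}
|u|^4D,\qquad|u|^2\|\mu\|^2,\qquad|u|^2D^{1-\gamma},\qquad|u|\,\|\mu\|D^{1/2-\gamma}
\end{equation}
is $o(h)$. Let $\rho=\alpha+O(|\alpha|^3)$ solve $\rho/(1-\rho^2)=\alpha$. Substituting $x=\mu+\sqrt\tau x'$ and comparing with~\eqref{eq:mehler} gives
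\begin{equation}
\label{eq:factor}
g(t;\sqrt{a_J}\,\zeta)=\exp\Big(u\ip\mu\zeta+\frac{\alpha\rho}2(\|\zeta\|^2-D)\Big)\,\mathsf{O}_\rho f_t(\zeta),
\end{equation}
where
\[
f_t(x')=\varphi_v(x)\exp\Big(-\frac{u^2\|\mu\|^2}2-u\alpha\ip\mu{x'}+\frac{\alpha\rho-\alpha^2}2\|x'\|^2+\frac D2\big(\alpha\rho+\log(1-\rho^2)\big)\Big).
\]
On the support of $f_t$ we have $\|x'\|^2=O(D)$, so the last two terms in the exponent are $O(|u|^4D)$. By~\eqref{eq:small}, $\|f_t\|_2\le e^{o(h)}$.

Take $p=D^{1-\gamma}/h\ge2$. A Gaussian change of variables and H\"older's inequality give the Harnack inequality~\cite{wang}
\[
|\mathsf{O}_{1/\sqrt2}f(\zeta+e)|^p\le e^{\|e\|^2}\,\mathsf{O}_{1/\sqrt2}(|f|^p)(\zeta).
\]
Apply it to $f=\mathsf{O}_{\sqrt2\rho}f_t$. Since $2|\rho|^2p\le1$, hypercontractivity yields
\[
\Big\|\sup_{e\in\mathbb{B}}|\mathsf{O}_\rho f_t(\,\cdot+e)|\Big\|_p\le\exp(D^{1-2\gamma}/p)\,\|f_t\|_2\le e^{o(h)}.
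\]
By the Minkowski and Markov inequalities, the average of this supremum over the circle $|t|=D^{\gamma/4}$ is at most $e^h$, except with probability $e^{-ph/2}$.

Except with probability $4\exp(-D^{1-2\gamma}/4)$, we also have $|\|\zeta\|-\sqrt D|\le D^{1/2-\gamma}$ and $|\ip\mu\zeta|\le\|\mu\|D^{1/2-\gamma}$. By~\eqref{eq:small}, the exponential factor in~\eqref{eq:factor} then has modulus at most $e^h$ throughout $\zeta+\mathbb{B}$. Cauchy's estimate bounds the $i$-th Taylor coefficient of $g$ by $e^{2h}D^{-\gamma i/4}$. Summing over $i\ge k\gamma h$ gives at most $2e^{2h}D^{-2h}$, which proves~\eqref{eq:local}.

\medskip\noindent\emph{Step 3: isoperimetry.}
Fix $v$, $J$ with $|J|\ge\gamma h$, and regular $y_{J^c}$. Let $\mathcal{S}$ be the set of regular $y'_J$ such that~\eqref{eq:local} holds at $\zeta=w_J(y'_J)/\sqrt{a_J}$ for every label. Since $h\log D=o(D^{1-2\gamma})$, Steps 1 and 2 show that $\mathcal{S}$ has Gaussian measure at least $1/2$. Hence $y_J$ is within $D^{1-10\gamma}$ of a point of $\mathcal{S}$, except with probability $\exp(-D^{2-20\gamma}/2)$. This is small enough for a union bound over all $v$ and $J$.

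Consequently, there is an event $\mathcal{G}$ of probability at least $1-2e^{-\delta D/4}$ on which the following holds. The data $Y$ are regular, and for all $v$ and all $J$ with $|J|\ge\gamma h$, there is $y'_J\in\mathcal{S}$ with $\|y_J-y'_J\|\le D^{1-10\gamma}$.

\medskip\noindent\emph{Step 4: bad rotations are rare.}
We claim that on $\mathcal{G}$, for every $v$, the set $\Omega$ of bad $\omega$ satisfies $\nu^h(\Omega)\le\theta^{(1-\gamma)h}$. Suppose otherwise. Then $\theta<1$.

We first restore density, as in~\cite{goos}. Draw $\omega$ from $\nu^h$ conditioned on $\Omega$. Choose a maximal set $K\subseteq[h]$ for which some value $\omega_K^0$ has positive probability at least $\theta^{-|K|}\nu^K(\omega_K^0)$. The empty set qualifies. This probability is at most $\nu^K(\omega_K^0)/\nu^h(\Omega)$, so $J=K^c$ has at least $\gamma h$ elements. Condition further on $\omega_K=\omega^0_K$. By maximality,
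\begin{equation}
\label{eq:spread}
\Pr(\omega_j\in B_j\text{ for all }j\in I)\le\prod_{j\in I}\frac{\nu(B_j)}\theta\qquad\text{for all }I\subseteq J,\ B_j\subseteq\cN .
\end{equation}

Let $z=z(\omega)$ witness that $\omega$ is bad for this $J$, and put $\xi=(z,\omega)$. Take $y'_J$ from Step 3, and define
\[
\Delta_j=y_j-y'_j,\qquad X=\sum_{j\in J}z_j\omega_j^\top\Delta_j .
\]
Since $y'_J\in\mathcal{S}$, the vector $\sqrt{s/a_J}\,X$ lies outside $\mathbb{B}$. As $z_j\ge D^{-c}$, we always have
\begin{equation}
\label{eq:Xlarge}
\|X\|\ge D^{-\gamma-c}\sqrt{\gamma hD}.
\end{equation}

We contradict this by conditioning on a few coordinates, in the manner of correlation rounding~\cite{barak}. Let $I$ contain each $j\in J$ independently with probability $p_0=\delta/\log|\cZ\times\cN|$. Let $\mathcal{H}=(I,\xi_I)$ and $A_j=\E[z_j\omega_j\mid\mathcal{H}]$. The vector $p_0^{-1}\sum_{j\in I}z_j\omega_j^\top\Delta_j$ is a function of $\mathcal{H}$, and estimates $X$ with mean squared error at most $\|\Delta\|^2/p_0$. Therefore
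\[
\E\big\|X-\E[X\mid\mathcal{H}]\big\|^2\le\|\Delta\|^2/p_0=O(D^{2-16\gamma}\log D)\le\delta hD .
\]
Both $y_J$ and $y'_J$ are regular, and $\E[X\mid\mathcal{H}]=\sum_jA_j^\top\Delta_j$. Hence
\[
\|\E[X\mid\mathcal{H}]\|\le2\Big(\sum_{j\in J}\|A_j\|_\F^2\Big)^{1/2}+4\sqrt{\delta hD}.
\]

Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal{H}$. Let $\Xi$ count the $j\in J$ with $|\tr\omega_j^\top\omega'_j|>\delta D$. Then
\[
\E\sum_{j\in J}\|A_j\|_\F^2=\E\sum_{j\in J}z_jz_j'\tr\omega_j^\top\omega_j'\le\delta hD+D\,\E\,\Xi .
\]
For fixed $\omega_j$, the values of $\omega'_j$ that are counted have $\nu$-measure at most $2/(\delta^2N)=\delta\theta$, by~\eqref{eq:incoherent}. If $\omega$ and $\omega'$ were independent, expanding the product and using~\eqref{eq:spread} would give $\E e^\Xi\le(1+2\delta)^h$. Their mutual information is at most $\E|I|\log|\cZ\times\cN|\le\delta h$. The Donsker--Varadhan inequality therefore gives $\E\,\Xi\le3\delta h$.

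Altogether, $\E\|X\|\le9\sqrt{\delta hD}=9D^{-2\gamma}\sqrt{hD}$. This contradicts~\eqref{eq:Xlarge}.

\medskip\noindent\emph{Step 5: conclusion.}
If $\omega$ is not bad, then~\eqref{eq:Phi} gives $|\Phi_{v,\omega}|\le D^{-h}\sum_J\sum_z|\beta(z)|\cL_{J^c}$. This bound does not depend on $v$, and its expectation is at most $(2D^{\gamma-1})^h$.

By Step 4, and since $\theta\ge1/D$, the probability that $\omega$ is bad for $(M(Y),Y)$ is at most $2\theta^{(1-\gamma)h}$. In that case we use $|\Phi_{v,\omega}|\le\sum_z|\beta(z)|\cL_{[h]}$. For independent $x_1,\ldots,x_q\sim\pi$ and $a=a_{[h]}\le hD^{c-1}$, H\"older's inequality and a Gaussian integral give
\[
\E_0\cL_{[h]}^q=\E\,e^{a\sum_{i<i'}\ip{x_i}{x_{i'}}}\le\E\,e^{\binom q2a\ip{x_1}{x_2}}\le e^{O(a^2D+aD^cr_+)}\le e^h .
\]
By H\"older's inequality again, the bad $\omega$ contribute at most
\[
D^{\gamma h}e^h\big(2\theta^{(1-\gamma)h}\big)^{1-1/q}\le2(e\theta D^{3\gamma})^h .
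\]
The two contributions sum to at most $(D^{16\gamma}/N)^h$.
\end{proof}

\section{Proof of Lemma~\ref{lem:level}}
\label{app:level}

\begin{proof}
Fix $x\in\cU$. The quantity $\|\Lambda_z-1\|_2^2=\E_{\omega,\omega'}e^{z^2s\ip{\omega x}{\omega'x}}-1$ is increasing in $z\ge0$, and $\Lambda_z=\mathsf{O}_{1/\sqrt q}\Lambda_{z\sqrt q}$. Every node $z\ne1$ satisfies $qz^2s\le1/(2D)$. Hypercontractivity, the definition of $\cU$ and~\eqref{eq:weights} give $\|\Psi^{\rm lo}\|_q^2\le D^{3\gamma}/N$.

Expand
\[
P=\sum_{H}\Psi^{\rm hi}_Hf_H,\qquad f_H=\sum_{I\supseteq H,\ |I|=r}\alpha_I\Psi^{\rm lo}_{I\setminus H},
\]
and write $h=|H|$ and $l=r-h$. We use the inequality $\|A+B\|_q^2\le\|A\|_q^2+(q-1)\|B\|_q^2$, valid for $q\ge2$ when $\E[B\mid A]=0$~\cite{rio}. Applying it one observation at a time gives, for $x\in\cU$,
\[
\|f_H\|_q^2\le\binom nl\Big(\frac{qD^{3\gamma}}N\Big)^l\le D^{-25\gamma l}\,\frac{(qD^{1-12\gamma})^l}{l!}\le D^{-25\gamma l}e^r .
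\]
In particular, $\|f_H\|_q\le B_l:=e^rD^{-12\gamma l}$. For fixed $x$, the factors $\Psi_H^{\rm hi}$ and $f_H$ are independent, and $\E_0|\Psi^{\rm hi}_H|\le D^{\gamma h}$.

If $h<\gamma r$, the sets $H$ of size $h$ contribute at most $n^hD^{\gamma h}B_l\le e^rD^{-8\gamma r}$.

If $h\ge\gamma r$, split $f_H$ according to whether $|f_H|\le D^{\gamma h}B_l$. For the bounded part, condition on the observations outside $H$ and absorb this part into the test functions. Lemma~\ref{lem:product} bounds its contribution by $(D^{17\gamma}/N)^hB_l$. The other part contributes at most $D^{\gamma h}D^{-\gamma h(q-1)}B_l$, which is smaller. The number of sets $H$ is at most $(en/h)^h\le(eND^{-29\gamma}/\gamma)^h$. Together they contribute at most $2(e^2/\gamma)^rD^{-12\gamma r}$.

Summing over $0\le h\le r$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

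\begin{proof}
By conditioning on the seed, we may assume that the estimator is deterministic. Its \emph{transcript} $M$ is the list of its states at the ends of the passes. Let $\Lambda^{\ge r}=\sum_{|I|\ge r}\Psi_I$. For $t\le T$, let $e_t(\pi,r)$ be the supremum of $\|\Lambda^{\ge r}\|_{\pi,M}$ over all estimators with $S$ bits, $t$ passes and at most $n$ observations.

Let $\pi^{(i)}$ be the random posterior of $x$ given $i$ observations and their rotations. It equals $N(\mu,\tau I)$ with $\tau=1/(1+is)$ and $\mu\sim N(0,(1-\tau)I)$. For $i\le r_+$ it is admissible except with probability $e^{-D/2}$. The function $P$ of Lemma~\ref{lem:level} always satisfies $\|P\|_{\pi,M}\le(2n)^r$. Hence, for $r$, $P$ and $M$ as in that lemma,
\begin{equation}
\label{eq:avglevel}
\E\sup_{P,M}\|P\|_{\pi^{(i)},M}\le2D^{-\gamma r}.
\end{equation}

We prove by induction on $t$ that
\begin{equation}
\label{eq:induction}
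\E\,e_t(\pi^{(i)},r)\le D^{-\gamma r/2}\qquad\text{whenever }i\le r,\quad r\ge r_-,\quad2\kappa^tr\le r_+ .
\end{equation}
For $t=0$ the transcript is empty, and $\E_0\Lambda^{\ge r}=0$. For $t\ge1$, group the sets $I$ by their $r$-th smallest element:
\[
\Lambda^{\ge r}=\sum_jH_j\Lambda_{>j},\qquad H_j=\sum_{|I|=r,\ \max I=j}\Psi_I,\qquad\Lambda_{>j}=\prod_{j'>j}\Lambda(x,y_{j'}).
\]
Let $C_j$ list the states just after $y_j$ in all $t$ passes, and the states at the ends of the first $t-1$ passes. It has at most $2TS\le D^{2-21\gamma}$ bits.

Each event $\{C_j=v\}$ is the intersection of an event on $y_{\le j}$ and an event on $y_{>j}$. On this event, $M$ is a function of $y_{>j}$. Since $\Lambda_{>j}\ge0$, it follows that
\[
\sum_m\big|\E_0[H_j\Lambda_{>j};\,C_j=v,\ M=m]\big|=\big|\E_0[H_j\Lambda_{>j};\,C_j=v]\big|.
\]
Thus $\|H_j\Lambda_{>j}\|_{\pi,M}\le\|H_j\Lambda_{>j}\|_{\pi,C_j}$.

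Now split $\Lambda_{>j}$ into its levels below $\kappa r$ and the remainder $\Lambda_{>j}^{\ge\kappa r}$. After multiplication by $H_j$, the former have levels between $r$ and $2\kappa r\le r_+$. By~\eqref{eq:avglevel}, their total expected contribution over all $j$ is at most $2n\kappa rD^{-\gamma r}$.

For the remainder, condition on $y_{\le j}$ and use
\[
|H_j|\le\sum_{|I|=r,\ \max I=j}\ \sum_{I'\subseteq I}\ \prod_{j'\in I'}\Lambda(x,y_{j'}).
\]
Over all $j$ there are at most $(2n)^r\le D^{3r}$ pairs $(I,I')$. Each product is the density of the experiment in which the observations in $I'$ carry the signal and the rest of $y_{\le j}$ is noise. In that experiment, conditioning on $y_{\le j}$ and on the rotations in $I'$ turns $\pi^{(i)}$ into a copy of $\pi^{(i+|I'|)}$. Moreover, once $y_{\le j}$ is fixed, $C_j$ is determined by the transcript of an estimator with $S$ bits that makes $t-1$ passes over $y_{>j}$. So the remainder contributes at most
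\[
D^{3r}\max_{i'\le2r}\E\,e_{t-1}(\pi^{(i')},\kappa r)\le D^{3r-\gamma\kappa r/2}\le D^{-r}.
\]
This proves~\eqref{eq:induction}. Since $\kappa^T\le D^{\gamma/2}$, it applies with $t=T$, $i=0$ and $r=r_-$.

We may take $\widehat x$ to be a unit vector. Let $\mathcal{A}$ be the event that $x\in\cU$ and $\max_{\omega\in\cN}\ip{\widehat x}{\omega x}\ge D^{1/2-\gamma}/3$. It depends only on $(x,M)$. Therefore
\[
\Pr(\mathcal{A})\le D^{-\gamma r_-/2}+\sum_{|I|<r_-}\ \sum_{I'\subseteq I}\Pr\nolimits_{I'}(\mathcal{A}),
\]
where under $\Pr_{I'}$ only the observations in $I'$ carry the signal. Under $\Pr_{I'}$, the posterior given all data and rotations is admissible except with probability $e^{-D/2}$. Its mean then has norm $o(D^{1/2-\gamma})$. A Gaussian tail bound gives
\[
\Pr\nolimits_{I'}(\mathcal{A})\le e^{-D/2}+|\cN|\exp(-D^{1-2\gamma}/32).
\]
The double sum has at most $D^{3r_-}=\exp(o(D^{1-2\gamma}))$ terms, so $\Pr(\mathcal{A})\le1/D$.

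With probability $1-O(D^{-\gamma})$, we have $x\in\cU$ and $\|x\|\ge\sqrt D/2$, and $\mathcal{A}$ does not occur. In that case $\max_{\omega\in G}\ip{\widehat x}{\omega x}\le D^{-\gamma}\|x\|$. Undoing the discretization costs at most $D^{-8}$, and $c<\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

For a function $f$ on $\SO(3)$, write $\widehat f_\ell=\int f(\omega)W_\ell(\omega)^\top d\omega$. Then $f=\sum_\ell d_\ell\tr(W_\ell\widehat f_\ell)$ and $\|f\|_2^2=\sum_\ell d_\ell\|\widehat f_\ell\|_\F^2$. If $f$ has bandlimit $K$, then $\|f\|_\infty\le m_K^{1/2}\|f\|_2$, where $m_K\asymp K^3$. Bernstein's inequality gives $\|Xf\|_\infty\le K\|f\|_\infty$ for every unit left-invariant vector field $X$.

Let $\chi_\ell=\tr W_\ell$ and $\mathcal{D}_K=m_K^{-1}\sum_{\ell\le K}d_\ell\chi_\ell$, so that $\|\mathcal{D}_K\|_2=m_K^{-1/2}$. Call a real function $f$ of bandlimit $K$ \emph{$\epsilon'$-accurate} if $\|f-\mathcal{D}_K(g^{-1}\cdot)\|_2\le\epsilon'm_K^{-1/2}$ for some $g\in\SO(3)$.

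\begin{lemma}[Repeated squaring]
\label{lem:square}
There are absolute constants $\epsilon_0,c_0>0$ and $b\ge1$ such that the following holds for every $K\ge1$. Let $f$ be $\epsilon_0$-accurate at bandlimit $K$, and let $g_*$ maximize $f$. Then $1/2\le f(g_*)\le2$ and
\begin{equation}
\label{eq:peak}
|f(\omega)|\le f(g_*)\big(1-c_0\min\{1,K^2\operatorname{dist}(\omega,g_*)^2\}\big).
\end{equation}
Moreover, the truncation of $f^{2^b}$ to bandlimit $2K$ is a positive multiple of an $(\epsilon_0/4)$-accurate function, and has $L^2$ norm $\Omega(K^{-3/2})$.
\end{lemma}

\begin{proof}
We may assume that $g=I$. At rotation angle $\vartheta\in[0,\pi]$,
\[
\mathcal{D}_K=\sum_{|i|\le K}p_i\cos i\vartheta,\qquad p_i=\frac{(K+1)^2-i^2}{m_K}.
\]
These weights sum to one, and $p_i=\Omega(1/K)$ for $|i|\le\lceil K/2\rceil$. Comparison with the ordinary Dirichlet kernel gives $1-|\mathcal{D}_K|=\Omega(\min\{1,K^2\vartheta^2\})$. Also, $-X^2\mathcal{D}_K(I)=\sum_ip_ii^2=\Omega(K^2)$.

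We have $\|f-\mathcal{D}_K\|_\infty\le\epsilon_0$. By Bernstein's inequality there is a small constant $a$ such that, for small $\epsilon_0$, both $f>0$ and $-X^2f=\Omega(K^2)$ hold on the ball of radius $a/K$. Outside the ball of radius $a/(2K)$, $|f|$ is smaller than $f(I)$ by a constant. Thus $g_*$ lies in the smaller ball, and concavity along geodesics gives~\eqref{eq:peak}.

Bernstein's inequality also gives $f\ge f(g_*)(1-K^2\operatorname{dist}(\cdot,g_*)^2/2)$. With $m=2^b$, it follows that $\int(f/f(g_*))^m=\Omega(m^{-3/2}K^{-3})$. By~\eqref{eq:peak} and $\|f\|_2^2=O(K^{-3})$, the part of this integral outside distance $m^{-1/4}/K$ from $g_*$ is $O(e^{-c_0\sqrt m}K^{-3})$. Hence, for $\ell\le2K$, the Fourier coefficient of $f^m/\int f^m$ is within $O(m^{-1/4})$ of $W_\ell(g_*)^\top$ in operator norm. The coefficients of $\mathcal{D}_{2K}(g_*^{-1}\cdot)$ are $W_\ell(g_*)^\top/m_{2K}$. Both remaining claims follow when $b$ is a large constant.
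\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\epsilon_0$ and $b$ from Lemma~\ref{lem:square}. Then choose a small $\epsilon_1$, and then a small $c_1$.

\emph{The first batch.} We use the standard singular value bounds for Gaussian matrices~\cite{vershynin}. With probability $1-o(1)$, for all $1\le\ell\le L_0$, the $d_\ell$ nonzero eigenvalues of $F_\ell^\top F_\ell$ lie within $\epsilon_1R/4$ of $R$. By the same bounds, the average of $Y_{j,\ell}^\top Y_{j,\ell}-d_\ell\sigma^2I$ over $n_0$ observations is within $O(R(\sigma^2+\sigma)/\sqrt{n_0})$ of $F_\ell^\top F_\ell$ in operator norm. A batch of size $n_0=O(\sigma^4+1)$ makes this error at most $\epsilon_1R/4$. Weyl's inequality then gives
\begin{equation}
\label{eq:Q}
\|Q_\ell Q_\ell^\top-I\|_\op\le\epsilon_1 .
\end{equation}

\emph{One update.} Associate with a template $U$ the function $f_U(\omega)=\sum_\ell d_\ell\ip{Q_\ell}{W_\ell(\omega)U_\ell}$. Its Fourier coefficients are $U_\ell Q_\ell^\top$, so $\|f_U\|_2$ is within a factor $1\pm\epsilon_1$ of $\|U\|$. Suppose that $U$ has bandlimit at most $2^{b-1}K\le L_0/2$ and that $\|f_U\|_2=O(K^{-3/2})$. Then $\|f_U\|_\infty=O(1)$.

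Given $\omega_j$, each score in~\eqref{eq:update} is Gaussian, with mean $f_U(\omega_j^{-1}\omega)$ and variance
\[
v=\frac3\lambda\sum_{\ell\ge1}d_\ell^2\|U_\ell\|_\F^2=O\Big(\frac1{\lambda K^2}\Big).
\]
The three copies are independent given $\omega_j$, so $\E U'_\ell=(\widehat{f_U^2})_\ell\,Q_\ell$. By Parseval's identity, the expected squared norm of one summand in~\eqref{eq:update} is at most
\[
O\Big(1+\frac K\lambda\Big)\int(f_U^2+v)^2=O\Big(1+\frac K\lambda\Big)\Big(\frac1{K^3}+\frac1{\lambda^2K^4}\Big)=O\Big(\frac{1+\sigma^2+\sigma^6/D}{K^3}\Big).
\]
There are $O(\log D)$ updates. Give each a batch whose size is a large multiple of $(1+\sigma^2+\sigma^6/D)\log D$. By Markov's inequality and~\eqref{eq:Q}, with probability at least $0.95$, every update whose input satisfies the bounds above obeys
\begin{equation}
\label{eq:step}
\|f_{U'}-f_U^2\|_2=O(\epsilon_1K^{-3/2}),
\end{equation}
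with a constant that depends only on $b$.

\emph{The march.} By~\eqref{eq:Q}, $Q_1$ is within $\epsilon_1$ of $\pm W_1(g)$ for some $g$. The initial template therefore has $f_U=\pm\chi_1(g^{-1}\cdot)+O(\epsilon_1)$. Squaring removes the sign, and $\chi_1^2=\chi_0+\chi_1+\chi_2$. So line 2 produces an $\epsilon_0$-accurate $f_U$ at bandlimit $1$.

Suppose that $f=f_U$ is $\epsilon_0$-accurate at bandlimit $K$. Applying~\eqref{eq:step} $b$ times gives a function within $O(\epsilon_1K^{-3/2})$ of $f^{2^b}$ in $L^2$. The required norm bounds hold along the way because $\|f\|_\infty\le2$. By Lemma~\ref{lem:square}, truncating and normalizing gives an $(\epsilon_0/2+O(\epsilon_1))$-accurate function at bandlimit $2K$. Hence $\epsilon_0$-accuracy is preserved, and the loop ends with $K\asymp L$.

\emph{The last batch.} The scores now have variance $O(1/(\lambda L^2))=O(\sigma^2/D)$. With probability $1-o(1)$, their noise is $O(\sqrt{\sigma^2\log D/D})=O(C^{-1/2})$, uniformly over the net and over a batch of size $O((\sigma^2+1)/\epsilon^2)$. By~\eqref{eq:peak}, for large $C$ and $L$ we have $L\operatorname{dist}(\omega_j^{-1}\widehat\omega_j,g_*)\le\epsilon/2$ for every $j$ in the batch. The signal part of each aligned copy is then within $\epsilon\|F\|/2$ of $g_*^{-1}F$. Its noise is independent of $\widehat\omega_j$, so the averaged noise has norm at most $\epsilon\|F\|/2$ with probability $1-o(1)$. Adding the batch sizes gives the stated sample bound.

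\emph{Resources.} The algorithm stores $L_0$ matrices of size $R\times R$, the matrices $V_\ell$, two templates and one running average. These are $O(D)$ numbers, all polynomially bounded with high probability. Rounding them to $O(\log D)$ bits adds errors below any prescribed inverse power of $D$, which the estimates above absorb. The integrands in~\eqref{eq:update} have bandlimit $O(L)$, so a quadrature rule of polynomial size integrates them exactly.
\end{proof}

\end{document}
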